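# Importance sampling with Gaussian mixtures in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

For standard Gaussian uncertain parameters and a non-vanishing failure probability, Au and Beck conjectured that the importance sampling estimator has a bounded coefficient of variation in high dimensions only if the importance sampling quotient has one. They established this for a class of single Gaussian sampling densities. This paper proves the conjecture for all Gaussian mixtures whose principal standard deviations are at least a fixed $\sigma>1/\sqrt2$, whatever the number, weights and centers of the kernels. The conjecture is false at $\sigma=1/\sqrt2$. The result comes with a dimension-free inequality that has optimal coefficients and holds for every positive failure probability. When no kernel is narrower than the standard Gaussian, the extremal problem is identified exactly: it is a half-space sampled with one shifted Gaussian. For kernels whose variances are also bounded above, an explicit necessary condition for applicability is derived. It is sufficient when the kernels are bounded in number or have bounded average pairwise overlap.

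*Keywords:* Gaussian mixture; Importance sampling; Reliability; Rényi divergence

## 1. Introduction

Reliability problems involving random excitation or random fields have a large number $n$ of uncertain parameters. Let $\Theta\in\mathbb R^n$ collect these parameters, and let its probability density function (PDF) $q$ be standard Gaussian throughout. Let $F\subset\mathbb R^n$ be a measurable failure region with $P(F)=\int_Fq>0$. Given a positive *importance sampling density* (ISD) $f$, the failure probability is estimated by

$$\tilde P=\frac1N\sum_{k=1}^N\mathbb I_F(\Theta_k)R(\Theta_k),\qquad R=\frac qf, \tag{1}$$

where the $\Theta_k$ are independent samples from $f$ and $R$ is the *importance sampling quotient*.

Write $\Delta_{IS}$ and $\Delta_R$ for the coefficients of variation (c.o.v.) of $\mathbb I_FR$ and of $R$ under $f$. Then

$$1+\Delta_{IS}^2=\frac{\mathrm E_q[\mathbb I_FR]}{P(F)^2},\qquad 1+\Delta_R^2=\mathrm E_q[R], \tag{2}$$

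and therefore

$$1+\Delta_{IS}^2\le\frac{1+\Delta_R^2}{P(F)^2}. \tag{3}$$

The c.o.v. of $\tilde P$ is $\Delta_{IS}/\sqrt N$. Evaluating $\Delta_{IS}$ requires system analyses, whereas $\Delta_R$ depends on the ISD alone.

Au and Beck [1, Proposition 2], with proofs in [2], obtained a converse of (3) for a single Gaussian ISD whose principal standard deviations exceed $1/\sqrt2$ and do not depend on $n$. If $P(F)$ does not vanish, then $\Delta_{IS}$ is bounded as $n\to\infty$ only if $\Delta_R$ is. They also gave a condition on the mean and covariance. For mixtures they obtained a sufficient condition, and in their conclusions they conjectured that the converse holds generally.

Katafygiotis and Zuev [3] later explained geometrically why common ISDs fail in high dimensions. Agapiou et al. [4] related the cost of importance sampling to the second moment of the quotient, and Chatterjee and Diaconis [5] related it to relative entropy. Beh et al. [6] recently characterized consistency of (1) through the distribution of $R$ on $F$, and gave moment formulas for a single Gaussian ISD. Lee and Ma [7] obtained dimension-free comparisons of divergences between Gaussian location mixtures, with constants depending on a bound for the centers. These results do not give a converse of (3) for general mixtures. The closest work in method is Chen's convexity theorem [8] and its consequences [9,10], described in Section 3.

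This paper proves the following for mixtures whose principal standard deviations are all at least $\sigma\in(1/\sqrt2,1]$.

* In every dimension and for every failure region,
$$\sqrt{\left(\sigma^2-\tfrac12\right)\log(1+\Delta_R^2)}\;\le\;\sigma\sqrt{\log(1+\Delta_{IS}^2)}+\sqrt{\log\frac1{P(F)}}. \tag{4}$$
The conjecture thus holds for this class (Propositions 1 and 2). Neither coefficient on the right can be reduced, and the threshold $1/\sqrt2$ is exact.
* For $\sigma=1$, we find the exact largest value of $\Delta_R$ given $P(F)$ and $\Delta_{IS}$, and the exact smallest value of $\Delta_{IS}$ given $P(F)$ (Proposition 3).
* If the variances are also bounded above, the condition on the mean and covariance extends to any number of kernels. It is always necessary, and it is sufficient under an overlap condition (Proposition 4).

Sections 2 and 3 give the definitions and tools, and Section 4 shows what can go wrong. The main results are in Section 5. They are followed by a diagnostic procedure and two examples.

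## 2. Definition of applicability

Consider failure regions $F_n$ and ISDs $f_n$ along a sequence of increasing dimensions. The subscript $n$ is usually omitted.

**Definition 1.** Importance sampling is *applicable in high dimensions* for $(F_n,f_n)$ if $\sup_n\Delta_{IS}<\infty$.

This is the notion of [1], applied to a given sequence of ISDs. The next assumption is also from [1]. It is used only where stated.

**Postulate 1.** $\inf_nP(F_n)>0$.

**Definition 2.** For $0<\sigma\le1$, let $\mathcal P_\sigma(n)$ be the class of positive PDFs $f$ on $\mathbb R^n$ for which $\log f(\theta)+\|\theta\|^2/(2\sigma^2)$ is convex.

The class contains every Gaussian PDF whose covariance eigenvalues are at least $\sigma^2$. It is closed under mixing, because sums and integrals of log-convex functions are log-convex by Hölder's inequality. It therefore contains all finite or infinite mixtures of such Gaussian PDFs, and each kernel may have its own covariance matrix.

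We write $\phi$ and $\Phi$ for the one-dimensional standard Gaussian PDF and distribution function.

## 3. Relative entropy of order $\alpha$

For $\alpha>0$, the relative entropy of order $\alpha$, or Rényi divergence, is

$$H_\alpha=\frac1{\alpha-1}\log\int q^\alpha f^{1-\alpha}\quad(\alpha\ne1),\qquad H_1=\int q\log\frac qf .$$

It is non-negative and non-decreasing in $\alpha$, and $H_\alpha\to H_1$ as $\alpha\uparrow1$ [11]. Two special values are

$$H_2=\log(1+\Delta_R^2),\qquad H_{1/2}=-2\log B,\quad\text{where } B=\int\sqrt{qf}.$$

Put $A=\log(1+\Delta_{IS}^2)$ and $\Lambda=\log(1/P(F))$. For any ISD, these two numbers control the orders below one.

**Lemma 1.** *For any positive ISD and $0<\alpha<1$,*

$$H_\alpha\le A+\frac{\alpha}{1-\alpha}\Lambda. \tag{5}$$

*In particular,*

$$B^2\ge\frac{P(F)}{1+\Delta_{IS}^2}. \tag{6}$$

**Proof.** Write $q=(q^2/f)^{(1-\alpha)/(2-\alpha)}(q^\alpha f^{1-\alpha})^{1/(2-\alpha)}$ and integrate over $F$. Hölder's inequality gives

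$$P(F)^{2-\alpha}\le\left(\mathrm E_q[\mathbb I_FR]\right)^{1-\alpha}e^{-(1-\alpha)H_\alpha}.$$

Substituting $\mathrm E_q[\mathbb I_FR]=e^{A-2\Lambda}$ gives (5). Taking $\alpha=1/2$ gives (6). □

Within $\mathcal P_\sigma(n)$, low orders in turn control higher ones.

**Lemma 2.** *Let $f\in\mathcal P_\sigma(n)$ and $c(\alpha)=\sigma^2-1+1/\alpha$. If $0<\alpha<\alpha'$ and $c(\alpha')>0$, then*

$$c(\alpha')H_{\alpha'}\le c(\alpha)H_\alpha. \tag{7}$$

For $\sigma=1$ the function $\log(f/q)$ is convex and (7) is known. It follows from Chen's theorem [8], reproved in [9], and is stated as a moment comparison by Liu and Xie [10, Theorem 1.1]. For $\sigma<1$ this function need not be convex. The Appendix proves the lemma for all $\sigma$ by adapting Chen's stochastic control argument.

## 4. The basic difficulty

By (2), $\Delta_{IS}$ depends only on the values of $f$ in $F$. A converse of (3) must therefore deduce, from these values, that $f$ is not too small elsewhere. Narrow kernels make this impossible, even when $F$ is a half-space.

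Let $0<\sigma<1$ and $\kappa=\sigma^{-2}-1$, and consider

$$f(\theta)=2\Phi(\sqrt\kappa\,\theta_1)\,q(\theta). \tag{8}$$

Under $f$, the first coordinate is distributed as $\sigma Z+\sqrt{1-\sigma^2}\,|Z'|$, where $Z,Z'$ are independent standard Gaussian variables. Thus $f$ is a mixture of Gaussian PDFs with covariance matrix $\mathrm{diag}(\sigma^2,1,\dots,1)$.

Take $F=\{\theta_1>\beta\}$ with $\beta\ge0$ fixed. Since $R\le1$ on $F$, we have $1+\Delta_{IS}^2\le1/P(F)$. On the other hand, $\Phi(-x)\le\frac12e^{-x^2/2}$ for $x\ge0$, so

$$1+\Delta_R^2\ge\int_{-\infty}^0e^{\kappa z^2/2}\phi(z)\,dz .$$

This is infinite for $\sigma\le1/\sqrt2$, and it tends to infinity as $\sigma\downarrow1/\sqrt2$. The conjecture can therefore hold throughout $\mathcal P_\sigma(n)$ only if $\sigma$ stays above, and bounded away from, $1/\sqrt2$.

## 5. Analysis of applicability

### 5.1. General mixtures

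**Proposition 1.** *Let $0<\sigma\le1$, $f\in\mathcal P_\sigma(n)$ and $P(F)>0$. For every $\alpha'\ge1$ with $c(\alpha')>0$,*

$$c(\alpha')H_{\alpha'}\le\left(\sigma\sqrt A+\sqrt\Lambda\right)^2. \tag{9}$$

*In particular, (4) holds when $\sigma>1/\sqrt2$.*

**Proof.** For $t>0$, take $\alpha=1/(1+t)$, so that $c(\alpha)=\sigma^2+t$. Lemmas 1 and 2 give

$$c(\alpha')H_{\alpha'}\le(\sigma^2+t)\left(A+\frac\Lambda t\right)=\sigma^2A+\Lambda+tA+\frac{\sigma^2\Lambda}t .$$

The infimum over $t$ is the right side of (9). For (4), take $\alpha'=2$. □

**Proposition 2.** *Fix $\sigma\in(1/\sqrt2,1]$ and let $f_n\in\mathcal P_\sigma(n)$. The following are equivalent:*

1. *Importance sampling is applicable for some sequence of failure regions satisfying Postulate 1.*
2. *It is applicable for every such sequence.*
3. $\sup_n\Delta_R<\infty$.
4. $\sup_nH_1<\infty$.
5. $\inf_nB>0$.

**Proof.** Statement 1 implies 5 by (6). Statement 5 implies 3, because Lemma 2 gives $(\sigma^2-\frac12)H_2\le(\sigma^2+1)H_{1/2}$. Statement 3 implies 2 by (3), and 2 implies 1. Finally, $H_{1/2}\le H_1\le H_2$ shows that 3 implies 4 and 4 implies 5. □

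Au and Beck anticipated that an extra assumption on the failure region might be needed. Within this class, none is. For narrower kernels, (9) with $\alpha'=1$ still shows that, for any fixed $\sigma>0$ and under Postulate 1, applicability forces $H_1$ to be bounded.

### 5.2. Kernels no narrower than the parameter PDF

The class $\mathcal P_1(n)$ includes all mixtures with identity covariance, which is the case considered in [1, Section 5.2]. For this class, (4) can be replaced by an exact result.

Define the *reference problem* $(\beta,\rho)$, for $\rho\ge0$, by $n=1$, $F=(\beta,\infty)$ and $f(z)=\phi(z-\rho)$. Direct integration shows that it has

$$1+\Delta_{IS}^2=\frac{J(\rho)}{\Phi(-\beta)^2},\qquad 1+\Delta_R^2=e^{\rho^2},\qquad\text{where } J(\rho)=e^{\rho^2}\Phi(-\beta-\rho).$$

**Proposition 3.** *Let $f\in\mathcal P_1(n)$ and $P(F)=\Phi(-\beta)\in(0,1)$. There are numbers $0\le\rho_0\le\rho_1$ with the following properties.*

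*(a) For every sample size $N$ and every convex $\Psi:\mathbb R\to\mathbb R$, the expected loss $\mathrm E[\Psi(\tilde P)]$ is at least its value in the reference problem $(\beta,\rho_0)$.*

*(b) The reference problem $(\beta,\rho_1)$ has the same $\Delta_{IS}$ as the given problem, and its $\Delta_R$ is at least as large.*

The proof uses Ehrhard's inequality [12]: for convex sets $D,D'\subset\mathbb R^n$ of positive probability and $0<\lambda<1$,

$$\Phi^{-1}\big(P((1-\lambda)D+\lambda D')\big)\ge(1-\lambda)\Phi^{-1}(P(D))+\lambda\Phi^{-1}(P(D')).$$

Its use to rearrange a convex function is standard; see [13]. A comparison of the rearranged function with a Gaussian through sign changes appears in [9]. Here we match the mass of the ISD on the two sides of the failure threshold.

**Proof.** *Reduction to one dimension.* The function $g=\log(f/q)$ is convex. It lies above an affine function, so $\mathrm E_q[R]<\infty$. With $\Theta$ distributed as $q$, define

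$$h(z)=\inf\{t:P(g(\Theta)\le t)\ge\Phi(z)\}.$$

Then $h$ is finite and non-decreasing, and $h(Z)$ has the distribution of $g(\Theta)$ when $Z$ is standard Gaussian. Ehrhard's inequality for the sets $\{g\le h(z)\}$ and $\{g\le h(z')\}$ gives

$$P\big(g\le(1-\lambda)h(z)+\lambda h(z')\big)\ge\Phi\big((1-\lambda)z+\lambda z'\big).$$

Hence $h$ is convex, and in particular continuous.

For every non-negative, non-decreasing function $u$,

$$\mathrm E_q[\mathbb I_F\,u(R)]\ge\int_\beta^\infty u(e^{-h})\,\phi, \tag{10}$$

since the right side collects the smallest values of $u(R)$ up to total probability $P(F)$.

*Choice of $\rho_0$.* Since $h$ is non-decreasing and $\int e^h\phi=1$, the number $\int_\beta^\infty e^h\phi$ lies in $[\Phi(-\beta),1)$. It therefore equals $\Phi(\rho_0-\beta)$ for some $\rho_0\ge0$. Put

$$l(z)=\rho_0z-\rho_0^2/2,\qquad d=e^h-e^l.$$

Then

$$\int_{-\infty}^\beta d\,\phi=\int_\beta^\infty d\,\phi=0. \tag{11}$$

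By continuity, $d$ vanishes at points $z_1<\beta<z_2$. Since $h-l$ is convex, $d\le0$ on $[z_1,z_2]$ and $d\ge0$ elsewhere.

*Proof of (a).* First let $N=1$. Both estimators have mean $P(F)$, so we may subtract a supporting line and assume $\Psi\ge0=\Psi(0)$. Then $\Psi(x)/x$ is non-decreasing for $x>0$, and $\Psi^*(y)=y\Psi(1/y)$ is convex and non-increasing for $y>0$.

Let $k(z)$ be the right derivative of $\Psi^*$ at $e^{l(z)}$. It is non-decreasing, and bounded on $[\beta,\infty)$. By convexity, (11) and the signs of $d$,

$$\int_\beta^\infty[\Psi^*(e^h)-\Psi^*(e^l)]\,\phi\ge\int_\beta^\infty k\,d\,\phi=\int_\beta^\infty[k-k(z_2)]\,d\,\phi\ge0 .$$

Together with (10), this gives

$$\mathrm E_f[\Psi(\mathbb I_FR)]=\mathrm E_q\!\left[\mathbb I_F\frac{\Psi(R)}R\right]\ge\int_\beta^\infty\Psi^*(e^h)\,\phi\ge\int_\beta^\infty\Psi^*(e^l)\,\phi. \tag{12}$$

The last integral is the expected loss in the reference problem. For general $N$, replace the independent summands in (1) one at a time, applying the case $N=1$ conditionally on the others.

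*Proof of (b).* With $\Psi(x)=x^2$, (12) reads

$$\mathrm E_q[\mathbb I_FR]\ge\int_\beta^\infty e^{-h}\phi\ge J(\rho_0).$$

The function $J$ is continuous and tends to infinity. Hence $J(\rho_1)=\mathrm E_q[\mathbb I_FR]$ for some $\rho_1\ge\rho_0$, which matches $\Delta_{IS}$.

The function $\tilde k=e^{-h-l}$ is non-increasing, so (11) gives

$$\int_{-\infty}^\beta(e^{-l}-e^{-h})\,\phi=\int_{-\infty}^\beta[\tilde k-\tilde k(z_1)]\,d\,\phi\ge0 .$$

Since $\int_{-\infty}^\beta e^{-l}\phi=e^{\rho_0^2}\Phi(\beta+\rho_0)\le e^{\rho_1^2}\Phi(\beta+\rho_1)$, we conclude that

$$1+\Delta_R^2=\int e^{-h}\phi\le e^{\rho_1^2}\Phi(\beta+\rho_1)+J(\rho_1)=e^{\rho_1^2}.\qquad\square$$

Two exact bounds follow for $f\in\mathcal P_1(n)$. If $\bar\rho$ is the largest root of $J(\rho)=P(F)^2(1+\Delta_{IS}^2)$, then

$$\Delta_R^2\le e^{\bar\rho^2}-1,\qquad\qquad \Delta_{IS}^2\ge\min_{\rho\ge0}\frac{J(\rho)}{\Phi(-\beta)^2}-1 .$$

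Each is attained in every dimension by a half-space and one shifted Gaussian. Within this class, no failure region and no number of design points can give a smaller c.o.v. than the best shift gives for a linear limit state of the same probability.

### 5.3. Conditions on the weights, centers and covariances

Let $f=\sum_{i=1}^mw_if_i$, where $w_i>0$, $\sum_iw_i=1$, and $f_i$ is Gaussian with mean $\mu_i$ and covariance matrix $C_i$. All of these, including $m$, may depend on $n$. Define $r_i,b_i\ge0$ by

$$r_i^2=\|\mu_i\|^2+\operatorname{tr}C_i-n-\log\det C_i,\qquad b_i^2=2\log(1/w_i).$$

When $C_i=I$, the number $r_i$ is the distance of the center from the origin.

**Proposition 4.** *Assume Postulate 1. Suppose that all eigenvalues of all $C_i$ lie in $[\sigma^2,S^2]$, where $1/\sqrt2<\sigma\le1\le S$ are fixed.*

*(a) If importance sampling is applicable, there are constants $K,w_*>0$ and index sets $\mathcal I_n$ such that, for every $n$,*

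$$\sum_{i\in\mathcal I_n}w_i\ge w_*,\qquad r_i\le\sqrt{2\log(1/w_i)}+K\quad\text{for all }i\in\mathcal I_n. \tag{13}$$

*(b) Conversely, it is applicable if (13) holds and the overlap*

$$\Gamma=\sum_{i,j\in\mathcal I_n,\ i\ne j}w_iw_j\int\frac{f_if_j}q$$

*is bounded in $n$.*

*In particular, (13) is necessary and sufficient if $m$ is bounded, or if the overlap summed over all pairs $i\neq j$ is bounded.*

The threshold $\sqrt{2\log m}$ and the truncated second moment used below are familiar from Gaussian signal detection [14]. That method gives a lower bound on $B$, which Proposition 2 converts into a bound on the c.o.v.

**Proof.** Let $L_i=f_i/q$ and $Y_i=\log L_i-r_i^2/2$. Let $s_j^2$ be the eigenvalues of $C_i$, and let $\nu_j$ be the coordinates of $C_i^{1/2}\mu_i$ in a corresponding orthonormal eigenbasis. Under $f_i$,

$$Y_i=\sum_j\left[\nu_jZ_j+\tfrac12(s_j^2-1)(Z_j^2-1)\right],$$

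with independent standard Gaussian $Z_j$. Thus $Y_i$ has mean zero and variance $V_i=\mu_i^TC_i\mu_i+\frac12\sum_j(s_j^2-1)^2$. From $x-1-\log x=\int_1^x(t-1)t^{-1}dt$ we obtain

$$\min(1,x)\,(x-1-\log x)\le\tfrac12(x-1)^2\le\max(1,x)\,(x-1-\log x),$$

and hence

$$\sigma^2r_i^2\le V_i\le S^2r_i^2. \tag{14}$$

Define

$$a_i=\frac1{w_i}\int\min(q,w_if_i)=\mathrm E_{f_i}\left[\min\left\{1,\exp\left(\tfrac12(b_i^2-r_i^2)-Y_i\right)\right\}\right]\le1 .$$

(a) Suppose $r_i>b_i+K$. Then $r_i^2-b_i^2\ge Kr_i\ge K^2$. Split the expectation according to whether $Y_i<-(r_i^2-b_i^2)/4$. Chebyshev's inequality and (14) give

$$a_i\le16S^2/K^2+e^{-K^2/4}.$$

By the Cauchy–Schwarz inequality, $B^2\le2\int\min(q,f)\le2\sum_iw_ia_i$. Combining this with (6),

$$\sum_{i:\ r_i\le b_i+K}w_i\ \ge\ \frac{P(F)}{2(1+\Delta_{IS}^2)}-\frac{16S^2}{K^2}-e^{-K^2/4}.$$

The first term on the right is bounded away from zero, so a large fixed $K$ gives (13).

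(b) We first show that $a_i\ge a_*$ for all $i\in\mathcal I_n$, where $a_*>0$ depends only on $K,\sigma,S$. For such $i$ we have $b_i^2-r_i^2\ge-2Kr_i$. If $r_i>0$, then by (14),

$$a_i\ge P_{f_i}(Y_i\le-Kr_i)\ge P_{f_i}\big(Y_i/\sqrt{V_i}\le-K/\sigma\big).$$

For $k\ge3$, the $k$-th cumulant of $Y_i$ is

$$\tfrac12\sum_j\left[k!\,\nu_j^2(s_j^2-1)^{k-2}+(k-1)!\,(s_j^2-1)^k\right],$$

which is at most $k!\,S^{2(k-2)}V_i$ in absolute value. By the method of moments, $Y_i/\sqrt{V_i}$ converges in distribution to a standard Gaussian variable along any sequence of such kernels with $r_i\to\infty$. Hence there is $r_*=r_*(K,\sigma,S)>0$ such that $a_i\ge\frac12\Phi(-K/\sigma)$ whenever $r_i\ge r_*$. If $r_i<r_*$, Chebyshev's inequality gives $P_{f_i}(Y_i\le2Sr_*)\ge\frac34$, so $a_i\ge\frac34\exp(-r_*^2/2-2Sr_*)$. This proves the claim.

Now put $T=\sum_{i\in\mathcal I_n}\min(w_iL_i,1)$. Then

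$$T\le f/q,\qquad \mathrm E_q[T]\ge a_*w_*,\qquad \mathrm E_q[T^2]\le1+\Gamma .$$

Hölder's inequality gives $\mathrm E_q[T]\le(\mathrm E_q[\sqrt T])^{2/3}(\mathrm E_q[T^2])^{1/3}$. Therefore

$$B^2\ge\big(\mathrm E_q[\sqrt T]\big)^2\ge\frac{(a_*w_*)^3}{1+\Gamma},$$

and Proposition 2 gives applicability.

Finally, if $m$ is bounded, replace $\mathcal I_n$ by its index of largest weight. That weight is at least $w_*/m$, and $\Gamma=0$. □

Some overlap condition is needed in (b), since splitting a kernel into identical copies increases $b_i$ without changing $f$.

For identity covariances, $\int f_if_j/q=\exp\langle\mu_i,\mu_j\rangle$. The sufficient condition $\sum_iw_i\|\mu_i\|^2\le M$ of [1, Eq. (24)] is then the special case of (b) with $\mathcal I_n=\{i:\|\mu_i\|^2\le2M\}$.

For $C_i=s^2I$ with a fixed $s\ne1$, $s>1/\sqrt2$, we have $r_i^2\ge n(s^2-1-\log s^2)$. Some $i\in\mathcal I_n$ has $w_i\ge w_*/m$, so (13) requires $m$ to grow exponentially in $n$. This accounts for the failure observed numerically with $m=n$ in [1, Example 2].

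For a single kernel with principal standard deviations $s_j$, (13) becomes

$$\sup_n\Big(\|\mu_1\|^2+\sum_{j=1}^n(s_j-1)^2\Big)<\infty, \tag{15}$$

as Kakutani's theorem [15] would suggest. This covers the setting of [1, Proposition 2], where the $s_j>1/\sqrt2$ do not depend on $n$. Indeed, (15) forces $s_j\to1$, and so does applicability, by (6) and $B^2\le\prod_j2s_j/(1+s_j^2)$. In either case, suitable $\sigma$ and $S$ exist. The requirement stated there, that only finitely many $s_j$ differ from one, is stronger than necessary, as $s_j=1+1/j$ shows. Au and Beck refer to [2] for a more general condition.

### 5.4. Random pre-samples

The failure of ISDs centered at random pre-samples is argued heuristically in [1] and geometrically in [3]. The argument in [1] supposes that $R$ and $1/R$ have bounded variability together, which Example 2 below disproves. The conclusion nevertheless has a short proof, valid for any number of pre-samples.

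**Proposition 5.** *Let $\mu_1,\dots,\mu_m$ be random, possibly dependent, each with PDF $q(\cdot\mid F)$. Let the weights be deterministic, and let $C_i=s^2I$ with $s>0$ deterministic. For $0<\delta<1$, with probability at least $1-\delta$,*

$$1+\Delta_{IS}^2\ge\delta^2P(F)^2\left(\frac{2+s^2}{2\sqrt{1+s^2}}\right)^n .$$

**Proof.** Since $q(\cdot\mid F)\le q/P(F)$, the expectation of $f$ over the pre-samples is at most $1/P(F)$ times the centered Gaussian PDF with covariance $(1+s^2)I$. By Jensen's inequality,

$$\mathrm E[B]\le\int\sqrt{q\,\mathrm E[f]}\le P(F)^{-1/2}\left(\frac{2\sqrt{1+s^2}}{2+s^2}\right)^{n/2}.$$

Apply Markov's inequality to $B$, and then (6). □

## 6. Diagnosis without system analysis

Proposition 2 justifies, for its class of ISDs, the recommendation of [1] to examine $\Delta_R$ before simulation. An ordinary sample average can seriously underestimate $\Delta_R$. Inequality (4), however, gives an upper confidence bound.

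**Proposition 6.** *Let $f\in\mathcal P_\sigma(n)$ with $1/\sqrt2<\sigma\le1$. Let $R_{\max}$ be the largest value of $R$ among $k$ independent samples from $q$. Fix $0<\delta<1$ and put $\eta=k^{-1}\log(1/\delta)$. Each of the following holds with probability at least $1-\delta$:*

$$1+\Delta_R^2\ge\frac{\delta R_{\max}}k,\qquad\qquad \log(1+\Delta_R^2)\le\frac{\left(\sigma\sqrt{(\log R_{\max}+\eta)_+}+\sqrt\eta\right)^2}{\sigma^2-1/2}.$$

**Proof.** The first bound follows from (2), Markov's inequality and a union bound.

For the second, let $t$ be the smallest number with $P(R\le t)\ge e^{-\eta}$. Then $P(R<t)\le e^{-\eta}$, so $R_{\max}\ge t$ with probability at least $1-e^{-k\eta}=1-\delta$. The auxiliary region $F=\{R\le t\}$ has $\Lambda\le\eta$, and by (2) it has $A\le\log t+\eta$. Apply (4) to this region. □

Neither bound involves $n$ or the number of kernels, and both hold even for $k=1$.

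## 7. Illustrative examples

### 7.1. Example 1

This example shows that the coefficients in (4) are optimal for each $\sigma\in(1/\sqrt2,1]$. Take $n=1$ and fix $0<y<x$. Let $f$ be Gaussian with mean $kx$ and variance $\sigma^2$, and let $F=[ky,ky+1]$. As $k\to\infty$, uniformly on $F$,

$$\log q=-\frac{k^2y^2}2+O(k),\qquad\log f=-\frac{k^2(x-y)^2}{2\sigma^2}+O(k).$$

These estimates and a Gaussian integral give

$$\Lambda=\frac{k^2y^2}2+O(k),\qquad A=\frac{k^2(x-y)^2}{2\sigma^2}+O(k),\qquad H_2=\frac{k^2x^2}{2\sigma^2-1}+O(1).$$

After division by $k/\sqrt2$, the three terms of (4) tend to $x$, $x-y$ and $y$. Neither coefficient on the right can therefore be reduced, even if an additive constant is allowed.

### 7.2. Example 2

Consider a series system with $F=\{\max_i\theta_i>t_n\}$, where $n\ge2$ and $\Phi(-t_n)=1/n$. Then $P(F)\ge1-1/e$. The design points are $t_ne_i$, where the $e_i$ are the coordinate vectors.

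Let $f$ be the equally weighted mixture with identity covariances and centers $re_1,\dots,re_n$, where $r=r(n)\ge0$. The centers are orthogonal, so $\Gamma\le1$. By Proposition 4, importance sampling is applicable exactly when

$$\sup_n\left(r-\sqrt{2\log n}\right)<\infty .$$

Since $t_n\le\sqrt{2\log n}$, the design-point ISD is applicable, although $\sum_iw_i\|\mu_i\|^2=t_n^2\to\infty$.

Now take $r=\sqrt{2\log n}$. By Proposition 2, $\Delta_R$ is bounded. However,

$$\mathrm E_f[R^{-1}]=1-\frac1n+\frac{e^{r^2}}n\le n+1,\qquad \mathrm E_f[R^{-2}]\ge\frac{e^{3r^2}}{n^2}=n^4 .$$

The c.o.v. of $1/R$ is thus unbounded while that of $R$ is bounded.

## 8. Conclusions

For standard Gaussian parameters and non-vanishing failure probabilities, the conjecture of Au and Beck holds for all Gaussian mixtures whose principal standard deviations are at least a fixed $\sigma>1/\sqrt2$. It fails at the threshold. Above the threshold, applicability is a property of the ISD alone and can be assessed without system analysis. For rare events, inequality (4) limits how large $\Delta_R$ can be for a given $\Delta_{IS}$.

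Two questions remain. The exact extremal problem has been solved only for $\sigma=1$; for narrower kernels, the rearrangement used in Proposition 3 need not even preserve semi-convexity [13]. Also, for an unbounded number of strongly overlapping kernels, the explicit condition (13) is only necessary, although Proposition 2 still characterizes applicability.

## Appendix

This appendix proves Lemma 2. The argument follows Chen [8]. The added step is a change of parameter that absorbs the lack of convexity into the control cost.

**Variational formula.** Let $W$ be a standard Brownian motion in $\mathbb R^n$ on $[0,1]$. Consider the linear space of progressively measurable processes $u$ with $\|u\|_*^2=\mathrm E\int_0^1\|u_t\|^2dt<\infty$, and put $X_u=W_1+\int_0^1u_t\,dt$. The formula of Boué and Dupuis [16] states that, for bounded measurable $h$,

$$\log\mathrm E_q[e^h]=\sup_u\left\{\mathrm E[h(X_u)]-\tfrac12\|u\|_*^2\right\}.$$

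For $s\ne0$, define

$$\psi_h(s)=\frac1s\log\mathrm E_q[e^{sh}],\qquad U_h(s,u)=\mathrm E[h(X_u)]-\frac{\|u\|_*^2}{2s}.$$

For bounded $h$, it follows that $\psi_h(s)=\sup_uU_h(s,u)$ if $s>0$, and $\psi_h(s)=\inf_uU_h(s,u)$ if $s<0$.

**Parameters.** It suffices to treat $\alpha,\alpha'\ne1$, since the other cases follow by approaching order one from below. Put

$$\kappa=\sigma^{-2}-1\ge0,\qquad s_0=1-\alpha',\qquad s_1=1-\alpha,\qquad s_2=1.$$

Since $1+\kappa s_0=\alpha'c(\alpha')/\sigma^2>0$, all three numbers $1+\kappa s_i$ are positive. Hence $\tau_i=s_i/(1+\kappa s_i)$ has the sign of $s_i$, and $1/\tau_i=\kappa+1/s_i$. Explicitly,

$$\tau_0=\sigma^2-\frac{\sigma^4}{c(\alpha')},\qquad\tau_1=\sigma^2-\frac{\sigma^4}{c(\alpha)},\qquad\tau_2=\sigma^2 .$$

Thus $\tau_1=(1-\lambda)\tau_0+\lambda\tau_2$, where $1-\lambda=c(\alpha')/c(\alpha)\in(0,1)$.

**Truncation.** Let $g=\log(f/q)$. By Definition 2, $g+\kappa\|\cdot\|^2/2$ is convex. For $M>0$, the same is true with $G=\max(g,-M)$ in place of $g$. Set

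$$g_1=\min(G,M),\qquad g_2=\min(G,M'),\qquad M'=\frac{2M}{\min(\lambda,1-\lambda)}.$$

For all $x,y\in\mathbb R^n$,

$$g_1((1-\lambda)x+\lambda y)\le(1-\lambda)g_2(x)+\lambda g_2(y)+\tfrac\kappa2\lambda(1-\lambda)\|x-y\|^2. \tag{16}$$

If $G(x),G(y)\le M'$, this follows from the convexity property of $G$. Otherwise the right side is at least $\min(\lambda,1-\lambda)M'-M=M$, which bounds the left side.

**Comparison of controls.** Suppose $v=(1-\lambda)u+\lambda w$. Then $X_v=(1-\lambda)X_u+\lambda X_w$ and $\mathrm E\|X_u-X_w\|^2\le\|u-w\|_*^2$. Also,

$$\lambda(1-\lambda)\|u-w\|_*^2=(1-\lambda)\|u\|_*^2+\lambda\|w\|_*^2-\|v\|_*^2 .$$

Taking expectations in (16) and using $1/\tau_i=\kappa+1/s_i$, we obtain

$$\begin{aligned}
U_{g_1}(s_1,v)-(1-\lambda)U_{g_2}(s_0,u)-\lambda U_{g_2}(1,w)
&\le\frac12\left[\frac{(1-\lambda)\|u\|_*^2}{\tau_0}+\frac{\lambda\|w\|_*^2}{\tau_2}-\frac{\|v\|_*^2}{\tau_1}\right]\\
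&=\frac{\lambda(1-\lambda)}{2\tau_0\tau_1\tau_2}\,\|\tau_2u-\tau_0w\|_*^2 .
\end{aligned} \tag{17}$$

We claim that

$$\psi_{g_1}(s_1)\le(1-\lambda)\psi_{g_2}(s_0)+\lambda\psi_{g_2}(1). \tag{18}$$

There are three cases. In each we use $U_{g_2}(1,w)\le\psi_{g_2}(1)$.

1. *Case $0<s_0<s_1$.* Given $v$, take $u=(\tau_0/\tau_1)v$ and $w=(\tau_2/\tau_1)v$. The right side of (17) vanishes. Use $U_{g_2}(s_0,u)\le\psi_{g_2}(s_0)$ and take the supremum over $v$.
2. *Case $s_0<0<s_1$.* Given any $u$ and $v$, take $w=(v-(1-\lambda)u)/\lambda$. The right side of (17) is non-positive, because $\tau_0\tau_1\tau_2<0$. Take the supremum over $v$ and the infimum over $u$.
3. *Case $s_0<s_1<0$.* Given $u$, take $v=(\tau_1/\tau_0)u$ and $w=(\tau_2/\tau_0)u$. The right side of (17) vanishes. Use $\psi_{g_1}(s_1)\le U_{g_1}(s_1,v)$ and take the infimum over $u$.

**Passage to the limit.** Each $e^{s_ig}$ is integrable under $q$. For $0<s_i\le1$, this follows from $\mathrm E_q[e^g]=1$. For $s_i<0$, it follows from $1+\kappa s_i>0$, since $g$ lies above an affine function minus $\kappa\|\cdot\|^2/2$.

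At each point, $g_1$ and $g_2$ lie between $0$ and $g$, so $e^{s_ig_j}\le1+e^{s_ig}$. Let $M\to\infty$ in (18). Dominated convergence gives

$$\psi_g(s_1)\le(1-\lambda)\psi_g(s_0)+\lambda\psi_g(1).$$

Here $\psi_g(s_1)=-H_\alpha$, $\psi_g(s_0)=-H_{\alpha'}$ and $\psi_g(1)=0$. Since $1-\lambda=c(\alpha')/c(\alpha)$, this is (7). □
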